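# Optimal risk allocation and the existence of a consensus belief

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider $n$ traders with convex risk measures on a nonatomic space, each law invariant w.r.t. the trader's own belief. The beliefs are mutually equivalent. We determine when the optimal total risk is again law invariant w.r.t. some probability measure, called a consensus. Traders who use the worst case loss play no role. Suppose that there are at least two other traders and that nobody is risk neutral. Then a consensus exists for all beliefs in equilibrium if and only if these traders all belong to the same one of the following families: the HARA optimized certainty equivalents of a fixed order, the expected shortfalls, or the mixtures of mean and worst case loss. The consensus is a power mean of the beliefs. No expected utility form and no smoothness is assumed. If the log likelihood ratios fill out a connected region, a consensus for this single profile already forces the market risk measure into these families, up to a constant, unless it is linear or that of one trader. For admissible allocations of losses, which need no equilibrium, only expected shortfall remains.

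## 1 Introduction

A group of agents who share risks efficiently acts towards the outside like a single agent. Borch (1962) described the efficient exchanges between expected utility maximizers who agree on the probabilities. Wilson (1968) asked whether the group still has a probability of its own when its members disagree. His theory of syndicates singles out the HARA utilities, that is, linear risk tolerances with a common slope. For later developments see Rubinstein (1974), Amershi and Stoeckenius (1983), Gollier (2007), and Jouini and Napp (2007). The group probability is then a power mean of the individual ones. Such means are the $\alpha$-mixtures of Amari (2007), and they occur as market prices in Storkey, Millin, and Geras (2012). This theory presupposes smooth expected utilities.

For risk measures the case of a common belief is well understood. The comonotone improvement result of Landsberger and Meilijson (1994) shows that optimal allocations exist and that the optimal total risk is law invariant (see Jouini, Schachermayer, and Touzi (2008) and Filipović and Svindland (2008)). Institutions, however, evaluate their risk measures in different internal models. For this situation Acciaio and Svindland (2009) and Liebrich (2024) give existence results, and Liebrich points out that law invariance is lost in general. It is not lost for entropic risk measures. Embrechts, Liu, Mao, and Wang (2020) found that it is not lost for expected shortfall either, which lies outside Wilson's smooth framework. To our knowledge, the full list of such risk measures has not been determined.

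We use the formulation of Burgert and Rüschendorf (2006). Let $(\Omega,\mathcal A,P_0)$ be nonatomic and $L^\infty=L^\infty(P_0)$. A *belief* is a probability measure equivalent to $P_0$. Trader $i\in\{1,\dots,n\}$, $n\ge2$, has a belief $P_i$ with $P_0$-density $p_i$. The trader uses a convex risk measure $\varrho_i$ on $L^\infty$ which is law invariant w.r.t. $P_i$, with $\varrho_i(0)=0$ and $\varrho_i(X+m)=\varrho_i(X)-m$. The optimal total risk is

$$\widehat\varrho(X)=\inf\Big\{\sum_{i=1}^n\varrho_i(X_i);\ X_i\in L^\infty,\ \sum_{i=1}^nX_i=X\Big\}.\tag{1.1}$$

We use the equilibrium condition in the form

$$\textbf{(E)}\qquad\widehat\varrho(0)>-\infty .$$

It is equivalent to the existence of a common finitely additive scenario measure. For coherent risk measures it is the Pareto equilibrium of Heath and Ku (2004). We do not require $\widehat\varrho(0)=0$, which fails already for entropic traders with different beliefs. Under (E), $\widehat\varrho$ is a convex risk measure. We call a probability measure $P\ll P_0$ a *consensus* if $\widehat\varrho(X)$ depends only on the distribution of $X$ under $P$.

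Our main result is that the existence of a consensus is a rigid property. There is one scale of families of risk measures, indexed by an order $r\in[-\infty,\infty]$. The finite orders are the HARA optimized certainty equivalents, the order $-\infty$ is expected shortfall, and the order $+\infty$ consists of the mixtures of mean and worst case loss. Theorem 3.2 treats a single profile of beliefs whose log likelihood ratios fill out a connected region, as for Gaussian models with affinely independent means. If a consensus exists, then up to a constant $\widehat\varrho$ is linear, or is one of the $\varrho_i$, or is of some order $r$. In the last case the consensus is a power mean of order $r$. Theorem 4.1 lists all markets which have a consensus for all beliefs satisfying (E). The expected utility structure, which is a hypothesis in Wilson's theory, is here a conclusion.

For markets without equilibrium, Burgert and Rüschendorf (2006) proposed to allow only admissible allocations, in which all shares have the sign of the total risk. We show in Theorem 5.1 that, if nobody is risk neutral and at least two traders do not use the worst case loss, this problem has a consensus on losses for all beliefs exactly when those traders use expected shortfall. This characterization of expected shortfall is of a different kind from the single agent axioms of Wang and Zitikis (2021).

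Section 2 collects the tools and shows that the families above do admit a consensus. Section 3 treats a fixed profile of beliefs, Section 4 gives the classification, and Section 5 deals with admissible allocations.

## 2 Divergences, power mean pools, and risk measures of order r

Let $P\ll P_0$ be a probability measure. A *divergence w.r.t. $P$* is a function $\alpha$ on the $P$-densities which is convex, lower semicontinuous in $L^1(P)$, increasing w.r.t. the convex order $\le_{\rm cx}$, and finite at $1$. It is law invariant and minimal at $1$. We write $\alpha(Q)=\alpha(dQ/dP)$ and put $\alpha(Q)=\infty$ if $Q\not\ll P$. A divergence is *nondegenerate* if it is finite at some $Q\ne P$.

We use the following known result (see Jouini, Schachermayer, and Touzi (2006), Svindland (2010), Dana (2005), and Föllmer and Schied (2004)). A convex risk measure $\varrho$ which is law invariant w.r.t. $P$ satisfies

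$$\varrho(X)=\sup_{Q\ll P}\big(E_Q(-X)-\alpha(Q)\big),\qquad\alpha(Q):=\sup_{X}\big(E_Q(-X)-\varrho(X)\big),\tag{2.1}$$

and its penalty function $\alpha$ is a divergence. Under (E) the penalty function of $\widehat\varrho$ is $\widehat\alpha=\sum_i\alpha_i$, also on the finitely additive measures (see Barrieu and El Karoui (2005)).

**Lemma 2.1 (Transfers)** *Let $\alpha$ be a divergence and $Z=dQ/dP$. Let $\mu_A,\mu_B$ be probability measures with bounded $P$-densities, concentrated on $A$ and $B$, where $\operatorname{ess\,sup}_AZ<\operatorname{ess\,inf}_BZ$. Then $\alpha(Q+t(\mu_A-\mu_B))\le\alpha(Q)$ for small $t>0$.*

**Proof:** Choose $z$ strictly between the two bounds. For small $t$ the new density $Z'$ lies between $Z$ and $z$. For a convex function $f$ with slope $k$ at $z$ we get $f(Z')-f(Z)\le k(Z'-Z)$. Hence $Z'\le_{\rm cx}Z$. $\square$

Now let $P$ be a belief, and equip $\mathcal E=\{Z\in L^\infty;\ E_PZ=1\}$ with the supremum norm. Functions of densities are extended to $\mathcal E$ by $+\infty$. Subgradients on $\mathcal E$ are represented by bounded, finitely additive signed measures $\xi$, unique up to multiples of $P$. For nonnull $A$ we write $\xi[A]=\xi(A)/P(A)$.

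We need three facts on convex functions which are bounded near $1$ (see Ekeland and Temam (1976, Chapter I)).

- At every point, the subdifferential of a finite sum is the sum of the subdifferentials.
- If a closed affine subspace meets the interior of the domain, the subgradients of the restriction to it are the restrictions of the subgradients.
- At interior points of the domain subgradients exist, and the directional derivative is their maximum.

Let $\mathcal G$ be the set of continuous, strictly increasing functions $g:[0,1]\to(0,\infty)$ with $\int g=1$. Let $V$ be uniformly distributed on $[0,1]$ under $P$.

**Lemma 2.2**

a) *A nondegenerate divergence is bounded near $1$ in $\mathcal E$.*

b) *Two nondegenerate divergences which agree at all $g(V)$, $g\in\mathcal G$, are equal.*

c) *Let $f$ be convex and lower semicontinuous on $\mathcal E$ and bounded near $1$. With $Z_t=1+t(Z-1)$ we have*

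$$f(Z)=\sup\{f(Z_t)+\langle\xi,Z-Z_t\rangle;\ 0<t\le1,\ \xi\in\partial f(Z_t)\}.\tag{2.2}$$

**Proof:** a) Let $Z\ne1$ have finite divergence. Averaging its quantile function over $[0,\frac12]$ and $[\frac12,1]$ gives a variable with values $1\pm\varepsilon$ which is $\le_{\rm cx}Z$. It dominates every $Z'\in\mathcal E$ with $|Z'-1|\le\varepsilon$.

b) Let $q$ be the quantile function of a density $Z\ne1$. Its Kantorovich polynomials $K_kq$ are strictly increasing and converge to $q$ in $L^1$ (see Lorentz (1953, Section 2.1)). They are $\le_{\rm cx}q$, since $K_k$ is doubly stochastic. Thus $g_k=(1-\frac1k)K_kq+\frac1k\in\mathcal G$ for $k\ge2$. Monotonicity and lower semicontinuity give $\alpha(g_k(V))\to\alpha(Z)$ for every divergence. At $Z=1$ use the continuity given by a).

c) By the restriction rule this is a statement on the tangents of $\varphi(t)=f(Z_t)$. If $\varphi$ is finite on $[0,1)$, let $t\uparrow1$. Otherwise its domain ends at some $t^*<1$, and its subgradients on $(0,t^*]$ are unbounded. Indeed, if the slopes on $(0,t^*)$ are bounded, then $\partial\varphi(t^*)$ is a half line. So both sides of (2.2) are infinite. $\square$

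Call a subgradient $\xi$ at $g(V)$ *upper* if there is $a\ge0$ with $\langle\xi,\psi(V)\rangle=a\psi(1)$ for all continuous $\psi$ with $\int\psi=0$. Call it *lower* if the same holds with $-a\psi(0)$, and *trivial* if it is both, that is, if $a=0$.

**Lemma 2.3** *Let $\alpha$ be a nondegenerate divergence, and consider all its subgradients at all points $g(V)$, $g\in\mathcal G$. If they are all upper, then $\alpha(Z)=F(\operatorname{ess\,sup}Z)$ with $F$ convex, increasing and lower semicontinuous. If they are all lower, then $\alpha(Z)=F(\operatorname{ess\,inf}Z)$ with $F$ convex, decreasing and lower semicontinuous. If they are all trivial, then $\alpha$ is constant.*

**Proof:** By (2.2), the function $g\mapsto\alpha(g(V))$ is the supremum of its supporting affine functions at points of $\mathcal G$. In the first case each of these is an increasing affine function of $g(1)$. Hence $\alpha(g(V))=F(g(1))$. Since $F(\operatorname{ess\,sup}Z)$ is a divergence, Lemma 2.2 b) applies. The other cases are analogous. $\square$

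For real $r$ let $\phi_r$ be given by

$$\phi_r(1)=0,\qquad\phi_r'(z)=\frac{1-z^{-r}}r\quad(r\ne0),\qquad\phi_0'(z)=\log z,$$

and let $D_r(Q\,|\,P)=E_P\,\phi_r(dQ/dP)$.

**Definition 2.4 (Order)** *A risk measure is of order $r\in\mathbb R$ w.r.t. $P$ if, for some $c>0$,*

$$\varrho(X)=\inf_{t\in\mathbb R}\{t+E_P\,\ell(-X-t)\},\qquad\ell(x)=\sup_{z\ge0}\,(xz-c\phi_r(z)).\tag{2.3}$$

*It is of order $-\infty$ if it is the expected shortfall ${\rm ES}^P_\lambda$, $0<\lambda<1$, with scenario set $\{Q\le P/\lambda\}$. It is of order $+\infty$ if it equals $\kappa E_P(-X)+(1-\kappa)\operatorname{ess\,sup}(-X)$, $0<\kappa<1$, with scenario set $\{Q\ge\kappa P\}$.*

Formula (2.3) is the optimized certainty equivalent of Ben-Tal and Teboulle (2007) for a HARA utility, and its penalty function is $cD_r(\cdot\,|\,P)$. The order $0$ is entropic, and the order $-1$ is monotone mean-variance. We call trader $i$ *risk neutral* if $\varrho_i(X)=E_{P_i}(-X)$, and a *worst case trader* if $\varrho_i(X)=\operatorname{ess\,sup}(-X)$.

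A belief $P$ is a *pool of order $r$* if, for some nonempty set $S$ of traders and weights $w_i>0$ with sum $1$, its density $p$ is proportional to

$$\Big(\sum_{i\in S}w_ip_i^r\Big)^{1/r}\ (r\ne0,\pm\infty),\qquad\prod_{i\in S}p_i^{w_i}\ (r=0),\qquad\min_{i\in S}w_ip_i\ (r=-\infty),\qquad\max_{i\in S}w_ip_i\ (r=+\infty).$$

For $r=\mp\infty$ we speak of *min pools* and *max pools*. A pool is *proper* if it is none of the $P_i$.

The next proposition is essentially known. It is Wilson's aggregation for finite $r$, and for $r=-\infty$ it is due to Embrechts, Liu, Mao, and Wang (2020).

**Proposition 2.5** *Let $N\neq\emptyset$ be a set of traders of the same order $r$, let all others be worst case traders, and assume (E). Then the pool $P$ of order $r$ with $S=N$ is a consensus, where the weights are proportional to $c_i$, $1/\lambda_i$ or $\kappa_i$, respectively. For finite $r$, (E) always holds, and $\widehat\alpha=cD_r(\cdot\,|\,P)+{\rm const}$ with $c>0$.*

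**Proof:** A worst case trader has penalty zero and can be omitted. For $r=-\infty$ the common scenario set is $\{Q\le\bigwedge_iP_i/\lambda_i\}$, and for $r=+\infty$ it is $\{Q\ge\bigvee_i\kappa_iP_i\}$. Both bounds are multiples of $P$.

Let $r$ be finite and $C=\sum c_i$. Define $c$ by $\sum c_ip_i^r=cp^r$. The function

$$q\mapsto\sum c_ip_i\,\phi_r(q/p_i)-cp\,\phi_r(q/p)$$

has second derivative zero. Its slope does not depend on $\omega$, and equals $(C-c)/r$ if $r\ne0$. Its intercept is integrable: it is a linear combination of $p$ and the $p_i$ if $r\ne1$, and equals $\sum c_ip_i\log(p_i/p)$ if $r=1$. This proves the formula for $\sigma$-additive $Q$.

If $Q$ has a purely finitely additive part $Q^s\neq0$, the penalty of (2.3) is infinite for $r\le0$. For $r>0$ it contains the additional term $cQ^s(\Omega)/r$ (Rockafellar (1971, Theorem 1)). Since the $\sigma$-additive part has mass $1-Q^s(\Omega)$, the slope $(C-c)/r$ turns the sum $CQ^s(\Omega)/r$ of these terms into $cQ^s(\Omega)/r$, up to a constant. So $\widehat\varrho$ is of the form (2.3) plus a constant. $\square$

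## 3 Optimal allocation of risks with diverse beliefs

**Definition 3.1 (Diverse beliefs)** *The beliefs are diverse if the support of $(\log(p_i/p_1))_{2\le i\le n}$ is the closure of a connected open set $\Delta\subset\mathbb R^{n-1}$.*

For two traders this means that the essential range of the log likelihood ratio is a nondegenerate interval. We say that the likelihood ratios are bounded if all $p_i/p_j$ belong to $L^\infty$.

**Theorem 3.2 (Rigidity)** *Assume that the beliefs are diverse, that (E) holds, and that $P$ is a consensus. Then at least one of the following statements holds.*

1) *$\widehat\varrho(X)=E_P(-X)+\widehat\varrho(0)$ for all $X$.*

2) *$\widehat\varrho=\varrho_d+\widehat\varrho(0)$ for some trader $d$.*

3) *For some $r\in[-\infty,\infty]$, $\widehat\varrho-\widehat\varrho(0)$ is of order $r$ w.r.t. $P$, and $P$ is a proper pool of order $r$.*

*If 3) holds with finite $r$ and the likelihood ratios are bounded, then every trader is of order $r$ or is a worst case trader.*

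Optimal allocations need not exist here, so we work with subgradients of the penalty functions instead. The proof uses only that $\alpha_i\ge0$ is a divergence w.r.t. $P_i$ with $\alpha_i(P_i)=0$, and that $\widehat\alpha=\sum\alpha_i$ is a divergence w.r.t. $P$.

We first note that $P$ is a belief. Suppose that $P(A)=0<P_0(A)$. Choose a nonnull set $B$ on which all $p/p_i$ are bounded away from zero, and shrink $A$ and $B$ so that all $p_i$ are bounded away from zero on them. Lemma 2.1, applied to every $\alpha_i$ at $Q=P$, gives a measure which charges $A$ and has finite penalty $\widehat\alpha$. This is impossible.

If $\widehat\alpha$ is degenerate, then 1) holds. From now on let it be nondegenerate. We regard all $\alpha_i$ as functions of $Z=dQ/dP\in\mathcal E$. They are bounded near $1$, since $0\le\alpha_i\le\widehat\alpha$. Put

$$s_i=\log(p/p_i),\qquad s=(s_1,\dots,s_n),\qquad Y=\log Z,\qquad Y_i=Y+s_i=\log\frac{dQ}{dP_i}.$$

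Let $\Gamma\subset\mathbb R^n$ be the support of $s$, and let $\Gamma_i$ be its $i$-th projection. By Lemma 2.1, every $\xi_i\in\partial\alpha_i(Z)$ satisfies

$$\xi_i[A]\le\xi_i[B]\quad\text{if $s$ is bounded on $A\cup B$ and }\operatorname{ess\,sup}_AY_i<\operatorname{ess\,inf}_BY_i.\tag{3.1}$$

For $\xi\in\partial\widehat\alpha(Z)$ the same holds with $Y$ in place of $Y_i$, and without the condition on $s$.

**Lemma 3.3**

a) *A proper pool has only one order. If the order is finite, the weights are unique. A pool of finite order with $|S|\ge2$ is proper. No $P_d$ is a pool of the other beliefs.*

b) *There are a uniform variable $V$ and disjoint events $T_1,T_2,\dots$ such that $(V,s)$ has support $[0,1]\times\Gamma$ on each $T_k$.*

**Proof:** a) A pool has the form $\log p=\Lambda(\log p_1,\dots,\log p_n)$, where $\Lambda$ is continuous and $\Lambda(x+t\mathbf 1)=\Lambda(x)+t$. Two representations of the same $P$ agree on the connected open set $\{x;\ (x_i-x_1)_{i\ge2}\in\Delta\}$. For finite order, $\nabla\Lambda$ is proportional to $(w_ie^{rx_i})$, which determines $r$ and $w$ if $|S|\ge2$. For infinite order, $\nabla\Lambda$ is a unit vector outside finitely many hyperplanes. If $\Lambda$ is both a minimum and a maximum on this set, it is locally concave and convex, hence affine, and $P$ is one of the $P_i$. All claims follow.

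b) Let $(O_j)$ be the members of a countable base of $\mathbb R^n$ which meet $\Gamma$. Since $P$ is nonatomic, there are disjoint nonnull events $A_{jk}\subset\{s\in O_j\}$, $j,k\ge1$. Put $T_k=\bigcup_jA_{jk}$, and let $V$ be uniform on each $A_{jk}$ and on the remainder. $\square$

If $P$ is a proper pool of finite order $r$, we rescale its weights to numbers $c_i\ge0$, with $c_i=0$ for $i\notin S$, such that

$$\sum_ic_i\,\phi_r'(ze^{s_i})=\phi_r'(z)+{\rm const}\qquad\text{for all }z>0.$$

Call $Z\in\mathcal E$ *regular* if $(Z,s)$ has support $[z_-,z_+]\times\Gamma$ with $0<z_-<z_+$. For $V$ as in Lemma 3.3 b), all $g(V)$ with $g\in\mathcal G$ are regular. For regular $Z$ put $I=(\log z_-,\log z_+)$ and $I_i=I+\operatorname{conv}\Gamma_i$. The *middle sets* are the events $\{z_-+\delta\le Z\le z_+-\delta\}$, $\delta>0$. An event is *$i$-inner* if on it $s$ is bounded and $Y_i$ stays in a compact subset of $I_i$.

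**Proposition 3.4 (Borch rule)** *Let $Z$ be regular, $\xi_i\in\partial\alpha_i(Z)$ and $\xi=\sum\xi_i$. All densities are taken w.r.t. $P$, and the constants do not depend on the set.*

a) *If $P$ is a proper pool of finite order $r$, there is $a\ge0$ such that $\xi_i$ has density $ac_i\phi_r'(Ze^{s_i})+b_i$ on $i$-inner sets, and $\xi$ has density $a\phi_r'(Z)+b$ on middle sets.*

b) *If $P=P_d$, then $\xi-\xi_d$ has a constant density on middle sets.*

c) *In all other cases $\xi$ has a constant density on middle sets. If $P$ is a pool, then also $\xi_i$ has a constant density on $i$-inner sets.*

**Proof:** *Step 1. A functional equation.* For $y\in I_i$ let

$$h_i(y)=\sup\{\xi_i[A];\ s\text{ bounded on }A,\ \operatorname{ess\,sup}_AY_i<y\}.$$

By (3.1), $h_i$ is finite and increasing. If $A$ is $i$-inner and $y\le Y_i\le y'$ on $A$, with $y,y'\in I_i$, then

$$h_i(y)\le\xi_i[A]\le h_i(y'+).\tag{3.2}$$

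So if $h_i$ is continuous, $\xi_i$ has density $h_i(Y_i)$ on $i$-inner sets. Define $h$ on $I$ in the same way from $\xi\in\partial\widehat\alpha(Z)$ and $Y$, without the condition on $s$.

For $u\in I$ and $\sigma\in\Gamma$, the events $\{|Y-u|<\varepsilon,\ |s-\sigma|<\varepsilon\}$ are nonnull by regularity. Apply (3.2) to them and let $\varepsilon\to0$. For each $\sigma\in\Gamma$ we obtain

$$h(u)=\sum_{i=1}^nh_i(u+\sigma_i)\qquad\text{for all but countably many }u\in I.\tag{3.3}$$

*Step 2. The shape of $\Gamma$.* Suppose that $h$ is not constant or that $P$ is a pool. Then $\Gamma$ contains no two points with $\sigma_i<\sigma_i'$ for all $i$. For a pool this is clear from its formula. In general, such points and (3.3) would give $h(u+t)\le h(u)$ for all small $t>0$ and almost all $u$, so that $h$ would be constant.

Put $\pi(y)=(y_1-y_i)_{i\ge2}$. For $\sigma,\sigma'\in\Gamma$ the entries of $\sigma-\sigma'$ are neither all positive nor all negative. Hence $\|\sigma-\sigma'\|_\infty\le2\|\pi(\sigma)-\pi(\sigma')\|_\infty$. Since $\pi(s)=(\log(p_i/p_1))_{i\ge2}$, the map $\pi$ is a homeomorphism from $\Gamma$ onto $\overline\Delta$. Thus $\Gamma^\circ=\Gamma\cap\pi^{-1}(\Delta)$ is connected and dense in $\Gamma$. Every $y\in\pi^{-1}(\Delta)$ has a unique representation

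$$y=M(y)\mathbf 1+\sigma,\qquad\sigma\in\Gamma^\circ,$$

where $M$ is continuous and $M(y+t\mathbf 1)=M(y)+t$.

If $h$ is constant, then by (3.3) each $h_i$ is constant on every $I+\sigma_i$. If moreover $P$ is a pool, $\Gamma_i$ is an interval, and so $h_i$ is constant on $I_i$.

*Step 3. Solution for nonconstant $h$.* After smoothing, (3.3) is a Pexider type equation for a translation invariant quasi-arithmetic mean (cf. Aczél (1966)), as in Wilson's theory. Convolve $h$ and the $h_i$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Denote the results by $h^\varepsilon,h_i^\varepsilon$ and their derivatives by $m,m_i\ge0$. Let $I^\varepsilon$ be $I$ shortened by $\varepsilon$ at both ends. On the connected open set $G=I^\varepsilon\mathbf 1+\Gamma^\circ$ we have

$$\sum_ih_i^\varepsilon(y_i)=h^\varepsilon(M(y)).$$

For small $\varepsilon$ there is $u_0$ with $m(u_0)>0$. Then $M$ is smooth near $u_0\mathbf 1+\Gamma^\circ$, and by translation it is smooth everywhere. Differentiation gives

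$$m_i(u+\sigma_i)=\theta_i(\sigma)\,m(u),\qquad u\in I^\varepsilon,\ \sigma\in\Gamma^\circ,\tag{3.4}$$

where $\theta=\nabla M$ is continuous, $\theta_i\ge0$ and $\sum\theta_i=1$.

Suppose first that $\theta(\sigma)$ is always a unit vector. By connectedness it is a fixed vector $e_d$. Then $M(y)-y_d$ is constant, so $s_d$ is constant and $P=P_d$. By (3.4), $h_i$ is constant for $i\ne d$.

Otherwise there is $y^0\in G$ at which two of the $m_i(y_i^0)$ are positive, say for $i=1,2$. Near $y^0$, differentiation of (3.4) in $u$ gives $m_i'(y_i)=k(y)m_i(y_i)$ for all $i$, with $k=(m'/m)\circ M$. So $k$ is a function of $y_1$ alone and also of $y_2$ alone. Hence it is locally a constant $-r$, and

$$m_i(y_i)=\gamma_ie^{-ry_i},\quad1\le i\le n,\qquad\gamma_i\ge0,\quad\gamma_1,\gamma_2>0,\tag{3.5}$$

near $y^0$. The set of points of $G$ near which (3.5) holds with these constants is open. It is also closed in $G$, because $m_1$ and $m_2$ are positive at a limit point, so that the same argument applies there. Thus (3.5) holds on $G$.

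Consequently $\sum_i\gamma_i\phi_r'(e^{u+\sigma_i})$ does not depend on $\sigma\in\Gamma$. This says that $P$ is a proper pool of order $r$. By Lemma 3.3 a), $r$ does not depend on $\varepsilon$, and $(\gamma_i)$ is proportional to $(c_i)$. Letting $\varepsilon\to0$ we obtain $h_i(y)=ac_i\phi_r'(e^y)+b_i$, and then $h(u)=a\phi_r'(e^u)+b$ by (3.3).

*Step 4.* Steps 2 and 3 give a) and c). If $P=P_d$, they show that $h_i$ is constant for $i\ne d$. Both $\xi$ and $\xi_d$ satisfy (3.1) with $Y$ and without the condition on $s$, so they have bounded densities on middle sets. A middle set is the union of its intersections with the events $\{|s|\le k\}$, and these are $i$-inner for all $i$. This proves b). $\square$

Subgradients can also have mass at the extreme values of $Z$. This is what happens for the two infinite orders.

**Lemma 3.5 (Extreme values)** *Let $S$ be a nonempty set of traders, $f=\sum_{i\in S}\alpha_i$ and $g\in\mathcal G$. Assume that, for all $\psi\in L^\infty[0,1]$ near $g$ with $\int\psi=1$, the value $f(\psi(V))$ is the same for all uniform variables $V$. Let $V$ be uniform and $\xi\in\partial f(g(V))$.*

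a) *If $P$ is not a min pool of $(P_i)_{i\in S}$, then $\limsup_{\delta\to0}\xi(V>1-\delta)\le0$.*

b) *If $P$ is not a max pool of $(P_i)_{i\in S}$, then $\liminf_{\delta\to0}\xi(V<\delta)\ge0$.*

**Proof:** We prove a); part b) is symmetric. Let $\bar\sigma_i=\sup\Gamma_i\le\infty$. If every $\sigma\in\Gamma$ had $\sigma_i=\bar\sigma_i$ for some $i\in S$, then $p=\min_{i\in S}e^{\bar\sigma_i}p_i$ would be a min pool. Hence there are $\sigma^*,\sigma^i\in\Gamma$ and $\eta>0$ with $\sigma^i_i>\sigma_i^*+3\eta$ for all $i\in S$.

Choose disjoint events $A\subset\{|s-\sigma^*|<\eta\}$ and $B_i\subset\{|s-\sigma^i|<\eta\}$ of equal probability $\delta_0>0$. Take $\delta_0$ so small that $\log g(1)-\log g(1-(n+1)\delta_0)<\eta$. Choose a uniform variable $V'$ with $\{V'>1-\delta_0\}=A$ and $B_i\subset\{V'>1-(n+1)\delta_0\}$. At the point $g(V')$ we then have $\operatorname{ess\,sup}_AY_i<\operatorname{ess\,inf}_{B_i}Y_i$ for all $i\in S$.

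By assumption, $\psi\mapsto\langle\xi,\psi(V)\rangle$ is a subgradient of $\psi\mapsto f(\psi(V'))$ at $g$. By the restriction rule and the sum rule it equals $\sum_{i\in S}\langle\xi_i',\psi(V')\rangle$ for suitable $\xi_i'\in\partial\alpha_i(g(V'))$. For $\delta<\delta_0$, (3.1) now gives

$$\xi(V>1-\delta)=\sum_{i\in S}\xi_i'(V'>1-\delta)\le\delta\sum_{i\in S}\xi_i'[B_i].\qquad\square$$

We combine the two results as follows. Let $Z=g(V)$ be regular, and let $\xi$ have density $k(V)$ on middle sets, with $k$ continuous on $[0,1]$. Then $\zeta=\xi-k(V)P$ vanishes on middle sets. The numbers $\zeta_+=\zeta(V>1-\delta)$ and $\zeta_-=\zeta(V<\delta)$ do not depend on $\delta\in(0,\frac12)$, and

$$\langle\zeta,\psi(V)\rangle=\zeta_+\psi(1)+\zeta_-\psi(0)\qquad\text{for continuous }\psi.\tag{3.6}$$

If $\xi\in\partial\widehat\alpha(Z)$, then by (3.1) the ratio $\xi[A]$ is bounded below for $A\subset\{V>\frac12\}$. Hence $\zeta(A)=\lim_{\delta\to0}\zeta(A\cap\{V>1-\delta\})\ge0$ for these $A$. Likewise $\zeta\le0$ on $\{V<\frac12\}$. By Lemma 3.5, $\zeta$ vanishes on $\{V>\frac12\}$ unless $P$ is a min pool, and on $\{V<\frac12\}$ unless $P$ is a max pool. So, if $P$ is none of the $P_i$, every $\xi\in\partial\widehat\alpha(Z)$ is

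$$\begin{cases}\text{trivial,}&\text{if $P$ is not a pool,}\\ \text{upper (lower),}&\text{if $P$ is a min pool (max pool),}\\ (a\phi_r'(Z)+b)P,&\text{if $P$ is a pool of finite order $r$.}\end{cases}\tag{3.7}$$

**Proof of Theorem 3.2:** Fix $V$ and $(T_k)$ as in Lemma 3.3 b).

*Case I. $P$ is not a pool.* By (3.7) and Lemma 2.3, $\widehat\alpha$ is constant. Then each $\alpha_i$ is finite and affine. Being minimal at $P_i$, it vanishes at all $Q$ with bounded $dQ/dP_i$, and by lower semicontinuity everywhere. So all traders are worst case traders, and 2) holds. The same argument applies whenever $\widehat\alpha$ turns out to be constant below.

*Case II. $P$ is a proper min pool or max pool.* Consider a min pool. By (3.7) and Lemma 2.3, $\widehat\alpha(Z)=F(\operatorname{ess\,sup}Z)$. We show that $F$ is constant on its domain.

Every $\sigma\in\Gamma$ satisfies $\sigma_i=\bar\sigma_i$ for at least one $i$. By Step 2 above, the points with exactly one such index are dense in $\Gamma$. No $s_d$ is constant, so there are two such points $\sigma^1,\sigma^2$ with different indices $i_1,i_2$.

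Let $z>1$ be interior to the domain of $F$, and let $Z=g(V)$ with $g\in\mathcal G$, $g(1)=z$. For small $\eta>0$, the events $A_j=\{V>\frac12,\ |s-\sigma^j|<\eta\}$ are disjoint, and $A_j$ is $i$-inner for every $i\ne i_j$. Let $B\subset\{\frac14<V<\frac13\}$ be a nonnull event on which $s$ is bounded, and put

$$W_j=1_{A_j}-\frac{P(A_j)}{P(B)}1_B,\qquad j=1,2.$$

By Proposition 3.4 c), all subgradients of $\alpha_i$ at $Z$ vanish on $W_j$ if $i\ne i_j$. For every $i$, the directional derivatives therefore satisfy

$$\alpha_i'(Z;W_1+W_2)=\alpha_i'(Z;W_1)+\alpha_i'(Z;W_2).$$

Sum over $i$. In each of the three directions, a small step $t$ raises $\operatorname{ess\,sup}Z$ by exactly $t$. Thus $F'(z+)=2F'(z+)$, and $F'(z+)=0$.

So either $\widehat\alpha$ is constant, or it is constant on a set $\{Z\le1/\lambda\}$ with $0<\lambda<1$ and infinite elsewhere. The latter is 3) with $r=-\infty$. For a max pool we use the infima of the $\Gamma_i$, reflect the conditions on $V$, and take the directions $-W_j$. This gives a constant $\widehat\alpha$ or 3) with $r=+\infty$.

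*Case III. $P$ is a proper pool of finite order $r$.* Let $c_1,c_2>0$, say. Put $H(Z)=E_P\phi_r(Z)$, and let $\mathcal O$ be the interior of the domain of $\widehat\alpha$ in $\mathcal E$.

*(i) Uniqueness of subgradients.* The number $a$ in Proposition 3.4 a) is determined by $\xi_1$ alone, and also by $\xi_2$ alone. Since these can be chosen independently of each other, $a=a(Z)$ depends on $Z$ only. A regular $Z$ with continuous distribution has the form $g(V')$ with $g\in\mathcal G$ and $V'$ uniform. By (3.7), its only possible subgradient is $a(Z)\phi_r'(Z)$.

*(ii) The number $a$ is constant.* Let $g_0,g_1\in\mathcal G$ with $g_0(V),g_1(V)\in\mathcal O$. Put $Z^t=(1-t)g_0(V)+tg_1(V)$, and fix $t_0\in(0,1)$. Since $s_1$ is not constant, the functions $1$, $\phi_r'(Z^{t_0})$ and $\phi_r'(Z^{t_0}e^{s_1})$ are linearly independent on

$$K=T_1\cap\{\delta\le V\le1-\delta,\ |s|\le1/\delta\}$$

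for small $\delta$. So we can choose simple functions $W_1,W_2$ with mean zero, vanishing outside $K$, such that the matrix

$$\big(E_P\,\phi_r'(Z^{t_0})W_j,\ E_P\,\phi_r'(Z^{t_0}e^{s_1})W_j\big)_{j=1,2}\tag{3.8}$$

is invertible. For $(t,x)$ near $(t_0,0)$, the density $Z^{t,x}=Z^t+x_1W_1+x_2W_2$ lies in $\mathcal O$ and has a continuous distribution. It is regular, since it equals $Z^t$ on $T_2$ and has the same range as $Z^t$.

By (i), the convex function $(t,x)\mapsto\widehat\alpha(Z^{t,x})$ is differentiable, hence $C^1$, and its gradient is $a\nabla H$. Since $\nabla H\ne0$, it is locally a function of $H$. Hence so is $a$:

$$a(Z^{t,x})=k(H(Z^{t,x})).$$

Now fix $t=t_0$ and put $H_1(x)=E_{P_1}[\phi_r(Z^{t_0,x}e^{s_1});K]$. As $K$ is $1$-inner, Proposition 3.4 a) shows that $x\mapsto\alpha_1(Z^{t_0,x})$ is $C^1$ with gradient $ac_1\nabla H_1$. So $a$ is locally also a function of $H_1$. But by (3.8), $(H,H_1)$ are local coordinates in the $x$-plane. Therefore $k$ is constant near $H(Z^{t_0})$.

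It follows that $t\mapsto a(Z^t)$ is locally constant on $(0,1)$. The endpoints have the same value, because the graph of the subdifferential is closed and the subgradients there are unique. Thus $a$ has one value at all $g(V)\in\mathcal O$. Integration along rays from $1$ gives

$$\widehat\alpha(g(V))=\widehat\alpha(1)+aH(g(V))\qquad\text{for }g(V)\in\mathcal O.\tag{3.9}$$

*(iii) The domain.* Suppose that $g(V)\notin\mathcal O$ for some $g\in\mathcal G$. The ray from $1$ to $g(V)$ leaves $\mathcal O$ at a regular point. Before this point the slope of $\widehat\alpha$ is bounded by (3.9), and beyond it $\widehat\alpha=\infty$. So the subgradients along the ray form a half line at this point, which contradicts (i). Hence (3.9) holds on all of $\mathcal G$. By Lemma 2.2 b), $\widehat\alpha=\widehat\alpha(1)+aD_r(\cdot\,|\,P)$. This gives 2) if $a=0$ and 3) if $a>0$.

*(iv) The individual traders.* Let the likelihood ratios be bounded, so that $s$ is bounded. Let $Z^0,Z^1\in\mathcal E$ be bounded away from zero. Choose $g\in\mathcal G$ such that $(g(0),g(1))$ contains their essential ranges, and put

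$$Z^j_k=g(V)1_{T_k}+(Z^j+e^j_k)1_{T_k^c},$$

where the constants $e^j_k\to0$ restore the mean $1$. For large $k$ all points of the segment from $Z_k^0$ to $Z^1_k$ are regular, and $T_k^c$ is $i$-inner for them. The coefficient in Proposition 3.4 a) is the constant $a$ of (iii). So $\alpha_i-ac_iD_r(\cdot\,|\,P_i)$ has derivative zero along the segment.

As $k\to\infty$, we have $Z^j_k\to Z^j$ in $L^1$, with uniform positive lower and upper bounds. Thus $\widehat\alpha$ and the $D_r$ terms converge. Each $\alpha_i$ is lower semicontinuous and their sum converges, so each of them converges. Hence $\alpha_i-ac_iD_r(\cdot\,|\,P_i)$ has the same value at $Z^0$ and $Z^1$. It vanishes at $Q=P_i$. Lemma 2.2 b) gives $\alpha_i=ac_iD_r(\cdot\,|\,P_i)$.

*Case IV. $P=P_d$.* Put $f=\sum_{i\ne d}\alpha_i$. On the domain of $\alpha_d$, the function $f=\widehat\alpha-\alpha_d$ is law invariant. Let $Z=g(V)$ be interior to this domain, and let $\xi\in\partial f(Z)$. Decompose $\xi$ by the sum rule and choose any $\xi_d\in\partial\alpha_d(Z)$. By Proposition 3.4 b), $\xi$ has a constant density on middle sets. By Lemmas 3.3 a) and 3.5, $\zeta_+\le0\le\zeta_-$. So (3.6) gives

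$$\langle\xi,Z-1\rangle=\zeta_+(g(1)-1)+\zeta_-(g(0)-1)\le0.$$

This applies at all points $1+t(Z-1)$, $0<t\le1$. By (2.2), $f(Z)\le f(1)$.

For small $t>0$, the quantile function of $1-t(Z-1)$ also belongs to $\mathcal G$. So $f(1-t(Z-1))\le f(1)$, and convexity forces $f(Z)=f(1)$. Thus $\widehat\alpha=\alpha_d+f(1)$ at all $g(V)$ interior to the domain of $\alpha_d$. The identity extends to the boundary by lower semicontinuity along rays, and beyond the boundary both sides are infinite. Lemma 2.2 b) gives 2). $\square$

The form of the consensus does not depend on translation invariance. The following corollary covers, for example, finite concave rank dependent utilities with any Pareto weights.

**Corollary 3.6** *Let $\varrho_i:L^\infty\to\mathbb R$ be convex, decreasing and law invariant w.r.t. $P_i$, but not necessarily translation invariant. Assume that the beliefs are diverse, and that $\widehat\varrho$ is finite and law invariant w.r.t. $P\ll P_0$. Then $P$ is a pool, unless $\widehat\varrho(X)$ is a function of $E_PX$ and $\operatorname{ess\,inf}X$ alone.*

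**Proof:** The functionals are norm continuous. By the results quoted for (2.1), $\widehat\varrho(X)$ is the supremum of $mE_Q(-X)-\sum_i\alpha_i(mQ)$ over $m\ge0$ and probability measures $Q\ll P$, where $\alpha_i$ is the conjugate of $\varrho_i$. Fix $m>0$ for which the sum is not identically infinite. Then $Q\mapsto\alpha_i(mQ)$ is a divergence w.r.t. $P_i$, which we may normalize, and the sum is a divergence w.r.t. $P$. If $P$ is not a pool, Case I shows that this sum is degenerate or constant. So the supremum over $Q$ is an affine function of $E_PX$ or of $\operatorname{ess\,inf}X$. $\square$

**Remark 3.7** Some diversity is needed in Theorem 3.2. Let two traders have the penalty functions $E_{P_i}\phi(dQ/dP_i)$, for the same finite, convex, superlinear $\phi\ge0$ with $\phi(1)=0$. Let $(p_1,p_2)=(\frac12,\frac32)$ on an event of $P_0$-probability $\frac12$, and $(p_1,p_2)=(\frac32,\frac12)$ on its complement. With $q=dQ/dP_0$ we get

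$$\widehat\alpha(Q)=E_{P_0}\big[\tfrac12\phi(2q)+\tfrac32\phi(\tfrac23q)\big].$$

So $P_0$ is a consensus for every such $\phi$.

## 4 Risk attitudes which admit a consensus for all beliefs

A *risk attitude* is a normalized law invariant convex risk measure $R$ on $L^\infty[0,1]$. A trader with attitude $R_i$ and belief $P_i$ uses $\varrho_i(X)=R_i(F_X^{-1})$, where $F_X$ is the distribution function of $X$ under $P_i$. We now fix the attitudes and let the beliefs vary.

**Theorem 4.1 (Classification)** *For risk attitudes $R_1,\dots,R_n$ the following conditions are equivalent.*

1) *A consensus exists for all beliefs which satisfy (E).*

2) *A consensus exists for all diverse beliefs with bounded likelihood ratios which satisfy (E).*

3) *Some trader is risk neutral, or at most one trader is not a worst case trader, or all traders who are not worst case traders have the same order $r\in[-\infty,\infty]$.*

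**Proof:** 3) $\Rightarrow$ 1). If trader $i$ is risk neutral, then $\widehat\alpha$ is finite only at $P_i$, and $P_i$ is a consensus. Worst case traders can be omitted. The remaining case is Proposition 2.5. The implication 1) $\Rightarrow$ 2) is obvious.

2) $\Rightarrow$ 3). Assume that nobody is risk neutral, and that the set $N$ of traders who are not worst case traders has at least two elements. Let $\Phi_i$ be the penalty function of $R_i$, a nondegenerate divergence w.r.t. Lebesgue measure. A *support pair* of trader $i$ is a pair $(g,\nu)$ with $g\in\mathcal G$ and $\nu\in\partial\Phi_i(g)$. Every trader has support pairs. By Lemma 2.3, every $i\in N$ has one with nontrivial $\nu$.

*Step 1. A market built from support pairs.* Choose support pairs $(g_i,\nu_i)$, at least two of them nontrivial. Let $V_1,\dots,V_n$ be independent under $P_0$ with Lebesgue densities $g_1,\dots,g_n$, and put

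$$p_i=1/g_i(V_i).$$

Then $V_i$ is uniform under $P_i$, and $\alpha_i(P_0)=\Phi_i(g_i)<\infty$. So (E) holds. The likelihood ratios are bounded. The beliefs are diverse, since the support of $(\log p_i)_i$ is a nondegenerate box. Thus Theorem 3.2 applies.

For a product $C=\prod C_i$ of nonnull Borel sets, let $\mu_C$ have the $P_0$-density $\prod_i1_{C_i}(V_i)/(|C_i|\,g_i(V_i))$. Under $\mu_C$, the variable $V_i$ is uniform on $C_i$. Put $Q_t=P_0+t(\mu_C-\mu_{C'})$ for small $t>0$. Conditioning $dQ_t/dP_i$ on $V_i$ under $P_i$ lowers $\alpha_i$. The subgradient inequalities for the $\nu_i$ then give

$$\widehat\alpha(Q_t)-\widehat\alpha(P_0)\ge t\sum_i\big(\nu_i[C_i]-\nu_i[C_i']\big).\tag{4.1}$$

*Step 2. Only alternative 3) of Theorem 3.2 can occur.* For $C=[0,\frac13]^n$ and $C'=[\frac23,1]^n$, Lemma 2.1 gives $\widehat\alpha(Q_t)<\infty$. So alternative 1) fails.

Suppose that $\widehat\alpha=\alpha_d+{\rm const}$. By Lemma 2.1, the left side of (4.1) is $\le0$ whenever $\sup C_d<\inf C_d'$. For $j\ne d$ and arbitrary nonnull $A,B$ we get

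$$\nu_j[A]-\nu_j[B]\le\nu_d[C_d']-\nu_d[C_d].$$

Sum this over a chain of $k+1$ separated intervals leading from $[0,\frac14]$ to $[\frac34,1]$. The right sides telescope to a number independent of $k$. Hence $\nu_j[A]\le\nu_j[B]$ for all $A,B$, and $\nu_j$ is trivial for every $j\ne d$. This is a contradiction.

So the market is of some order $r$. If $r$ is finite for some choice of support pairs, the last statement of Theorem 3.2 proves 3). Assume from now on that $r=\pm\infty$ for every choice.

*Step 3. The subgradients are all upper or all lower.* If $r=-\infty$, then $\widehat\alpha$ is constant on a set $\{Q\le\bigwedge_{i\in S}k_iP_i\}$ and infinite elsewhere. This set contains $P_0$, so $g_i(1)\le k_i$ for $i\in S$. It therefore contains $Q_t$ for small $t$, whenever $\sup C_i<1$ for all $i$ and $C'$ is arbitrary. Varying one factor in (4.1), we find

$$\nu_i[A]\le\nu_i[B]\qquad\text{for all nonnull $A,B$ with }\sup A<1.$$

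Thus $\nu_i$ is a multiple of Lebesgue measure plus a nonnegative finitely additive measure which vanishes on each $[0,1-\delta]$. So every $\nu_i$ is upper. In the same way, if $r=+\infty$, every $\nu_i$ is lower.

A nontrivial subgradient cannot be of both types, and any two nontrivial support pairs of different traders occur together in some market. Since $|N|\ge2$, all support pairs of all traders are upper, or all are lower.

*Step 4. Conclusion.* Let them be upper. By Lemma 2.3, $\Phi_i=F_i(\operatorname{ess\,sup})$ with $F_i$ increasing. Suppose that $F_1$, say, takes a finite positive value. Then it is strictly increasing near some interior point $z$ of its domain. There is a support pair with $g_1(1)=z$, and it is nontrivial. Complete it to a market as in Step 1. With $C=[0,\frac12]^n$ and small $t>0$, the measure $Q=(1-t)P_0+t\mu_C$ satisfies

$$\operatorname{ess\,sup}\frac{dQ}{dP_i}=(1-t)g_i(1)\qquad\text{for all }i.$$

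Hence $\widehat\alpha(Q)<\widehat\alpha(P_0)<\infty$. But for an infinite order $\widehat\alpha$ takes only one finite value. So each $F_i$ takes only the values $0$ and $\infty$, and all traders in $N$ are of order $-\infty$.

If the support pairs are lower, use $Q=(1+t)P_0-t\mu_C$ with $C=[\frac12,1]^n$. Then $\operatorname{ess\,inf}dQ/dP_i=(1+t)g_i(0)$, and the same argument gives the order $+\infty$. $\square$

**Remark 4.2** Suppose that a regulator prescribes one coherent law invariant risk measure to all traders and leaves the choice of the model to them. By Theorem 4.1, the market has a consensus for all models in equilibrium only for the mean, the worst case loss, their mixtures, and expected shortfall. Every other spectral risk measure fails, and so do the nonlinear coherent expectiles.

## 5 Admissible allocations and expected shortfall

For a loss $L\ge0$, the admissible infimal convolution of Burgert and Rüschendorf (2006) is

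$$\varrho_*(-L)=\inf\Big\{\sum_{i=1}^n\varrho_i(-L_i);\ L_i\ge0,\ \sum_{i=1}^nL_i=L\Big\}.\tag{5.1}$$

It is finite whether or not (E) holds. Their representation of $\varrho_*$ involves the lattice infimum of the scenario measures. This suggests that only min pools are compatible with (5.1), and the following theorem confirms it.

**Theorem 5.1** *Fix risk attitudes such that nobody is risk neutral and the set $N$ of traders who are not worst case traders has at least two elements. Then the following conditions are equivalent.*

1) *For all beliefs there is a probability measure $P\ll P_0$ such that $\varrho_*(-L)$, $L\ge0$, depends only on the distribution of $L$ under $P$.*

2) *Every trader $i\in N$ uses an expected shortfall ${\rm ES}_{\lambda_i}$.*

*In this case, writing $\bigwedge_{i\in N}P_i/\lambda_i=mP$ with a probability measure $P$, we have*

$$\varrho_*(-L)=\begin{cases}{\rm ES}^P_{1/m}(-L),&m>1,\\ mE_PL,&m\le1.\end{cases}\tag{5.2}$$

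**Proof:** 2) $\Rightarrow$ 1). The right side of (5.2) equals

$$\min_{t\ge0}\{t+mE_P(L-t)_+\}=\max\Big\{\int L\,d\mu;\ 0\le\mu\le mP,\ \mu(\Omega)\le1\Big\}.$$

Each such $\mu$ is dominated by a scenario measure of every trader, which gives the lower bound for $\varrho_*$. For the upper bound, give $\min(L,t)$ to any one trader. In each state give $(L-t)_+$ to a trader in $N$ with the smallest $p_i/\lambda_i$. The total risk is then at most $t+mE_P(L-t)_+$.

1) $\Rightarrow$ 2). Every bounded allocation becomes admissible after subtraction of a large constant from each share. Hence

$$\widehat\varrho(X)=\lim_{k\to\infty}\big(\varrho_*(X-k)-k\big).$$

So under (E) the measure $P$ in 1) is a consensus. By Theorem 4.1, all traders in $N$ have the same order $r$. We have to exclude $r>-\infty$.

Let $1,2\in N$. If $r=+\infty$, label the traders so that $\kappa_1\ge\kappa_2\ge\kappa_i$ for the other $i\in N$. Give all traders except trader 2 the belief $P_0$. Let $p_2$ take the values $1$, $K>1$ and a value in $(0,1)$ on nonnull events $B_1,B_2,B_3$ which partition $\Omega$. If $r=+\infty$, take $K>\kappa_1/\kappa_2$, and take $P_0(B_2)$ so small that $\kappa:=E_{P_0}\max(\kappa_1,\kappa_2p_2)<1$. Then (E) holds.

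The pool of Proposition 2.5 is the only consensus. For finite $r$, it is the only minimizer of $\widehat\alpha$. For $r=+\infty$, the value $\widehat\varrho(-1_A)$ is $1-\kappa$ plus $\kappa$ times the pool probability of a nonnull event $A$. So events which are equally likely under a consensus are equally likely under the pool, and by nonatomicity the two measures agree.

Thus $P$ is this pool. Its density is constant on $B_1$ and on $B_2$, and is larger on $B_2$. Choose $A_1\subset B_1$ and $A_2\subset B_2$ with $P(A_1)=P(A_2)>0$. Then $P_0(A_1)\ne P_0(A_2)$.

Let $A$ be one of these two events. All beliefs dominate $P_0$ on $A$. For finite $r$ we therefore have

$$tP_0(A)\le\varrho_*(-t1_A)\le\varrho_1(-t1_A)\le\ell(t)P_0(A),$$

where $\ell$ is the function (2.3) of trader 1, and $\ell(t)/t\to1$ as $t\downarrow0$. For $r=+\infty$, every $L_i\ge0$ which vanishes outside $A$ satisfies $\varrho_i(-L_i)\ge\varrho_1(-L_i)$. By subadditivity of $\varrho_1$,

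$$\varrho_*(-1_A)=\varrho_1(-1_A)=1-\kappa_1+\kappa_1P_0(A).$$

In both cases $\varrho_*(-t1_{A_1})\ne\varrho_*(-t1_{A_2})$ for some $t>0$, although the two losses have the same distribution under $P$. This contradicts 1). $\square$

Condition (E) holds in (5.2) exactly when $m\ge1$. Thus a market of expected shortfall traders with admissible allocations keeps a consensus on losses even when the equilibrium breaks down. Its total capital is then the fraction $m$ of the expected loss under that consensus.
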